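# Sharp Consistency Conditions for Optimal Bayesian Feature Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Bayesian feature filtering (OBF) ranks candidate biomarkers by a Gaussian two-sample Bayes factor. Foroughi pour and Dalton proved it strongly consistent for a fixed set of features, assuming a balanced sample and finite fourth moments. We give necessary and sufficient conditions. First, in their setting, strong consistency is equivalent to a fourth moment condition weakened by a logarithm, together with the convergence of an explicit integral. We also find the exact rate exponent, and show that their conclusion survives without any balance between the classes. Second, when the number of features grows polynomially with the sample size, we find the exact consistency threshold, including the critical case. It depends on the prior, the skewness, the kurtosis and one higher moment. We also weaken the known conditions for the model with correlated blocks.

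## 1 Introduction

A biomarker study compares two groups of subjects on many molecular features and reports those whose distributions differ. The measurements are seldom Gaussian, one group may be much smaller than the other, and the features usually outnumber the subjects. It matters how much of each difficulty a selection method can tolerate.

*Optimal Bayesian feature filtering* (OBF) scores each feature by the posterior probability, under a Gaussian working model, that its mean or variance depends on the class. Foroughi pour and Dalton (2019, Theorem 3) proved that the posterior concentrates almost surely on the correct set, even for dependent and non-Gaussian data. They require a fixed feature set, class proportions bounded away from zero, and finite fourth moments for the non-markers. Foroughi pour and Dalton (2020) extended the result to a model with correlated blocks, under the same restrictions and with fourth moments for all features. Both theorems give sufficient conditions. Yu, Ormerod and Stewart (2018) allow a growing number of features for a related variational rule, using a prior whose logarithmic penalty is nearly linear in the sample size. The penalty of OBF is only of order $\log n$.

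The sensitivity of Gaussian variance tests to kurtosis is classical (Box, 1953). Einmahl and Li (2005) determined the upper limit of a random walk on the scale $\sqrt{n\log n}$, which is the scale relevant here, and we use their theorem. It does not decide the critical case or treat two samples in varying proportions. For these we prove an integral test of Kolmogorov–Erdős–Feller type, with truncation ideas that go back to Feller (1946) and Einmahl (1989). Moment conditions of the form we obtain in growing dimension are familiar from moderate deviations (Lai, 1974).

We make three contributions.

1. For a fixed feature set, we characterize strong consistency in the balanced setting of the 2019 theorem, find the exact rate exponent, and remove the balance assumption (Theorems 1 and 2).
2. For polynomially many features, we find the exact consistency threshold (Theorem 3).
3. We weaken both the moment and the balance assumptions of the 2020 theorem (Theorem 4).

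Section 2 recalls the model. Section 3 contains the theorems, Section 4 gives examples, and Section 5 concludes. Four lemmas are proved in the Supplementary Material.

## 2 Bayesian Model

We use the independent Gaussian model of Foroughi pour and Dalton (2019). Let $F$ be a finite set of features. Let $S_n$ consist of the first $n$ labeled points, of which $n_y$ are in class $y\in\{0,1\}$. A *good* feature has a mean $\mu_y$ and a variance $\sigma_y$ in each class. A *bad* feature has one pair $(\mu,\sigma)$ for both. Variances are written without a square, and we omit the feature index when it is clear.

The prior density of $(\mu_y,\sigma_y)$ is proportional to
$$\sigma_y^{-(\kappa_y+3)/2}\exp\{-[s_y+\nu_y(\mu_y-m_y)^2]/(2\sigma_y)\},$$
with fixed hyperparameters. Let $\hat\mu_y$ and $\hat\sigma_y$ be the sample mean and variance, with divisor $n_y$, and put
$$\kappa_y^*=\kappa_y+n_y,\qquad \nu_y^*=\nu_y+n_y,\qquad s_y^*=s_y+n_y\hat\sigma_y+\nu_yn_y(\hat\mu_y-m_y)^2/\nu_y^*.$$
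Symbols without the subscript $y$ refer to the prior of a bad feature and to the pooled sample. Improper priors are allowed when the starred quantities are positive. For a prior $p(G)$ on the set of good features,
$$p(G|S_n)\propto p(G)\prod_{f\in G}h_n(f),\tag{2.1}$$
where the Bayes factor is
$$h_n(f)=L^f\Big(\frac{2\pi\nu^*}{\nu_0^*\nu_1^*}\Big)^{1/2}\frac{\Gamma(\kappa_0^*/2)\,\Gamma(\kappa_1^*/2)\,(s^*/2)^{\kappa^*/2}}{\Gamma(\kappa^*/2)\,(s_0^*/2)^{\kappa_0^*/2}(s_1^*/2)^{\kappa_1^*/2}}.\tag{2.2}$$
The factor $L^f>0$ is constant under proper priors. Under improper priors the user chooses it, and it may depend on the sample sizes.

Define the effective sample size and the Gaussian log likelihood ratio by
$$N=N_n=\frac{n_0n_1}{n},\qquad \Lambda_n(f)=\tfrac12\big(n\log\hat\sigma-n_0\log\hat\sigma_0-n_1\log\hat\sigma_1\big).$$
Then $1/N=1/n_0+1/n_1$, $N\le\min(n_0,n_1)\le2N$, and $0\le N_{n+1}-N_n\le1$.

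## 3 Consistency

The data now come from a fixed distribution, which need not follow the working model. We write $\operatorname{Log}x=\log\max(x,e)$, and $a\asymp b$ when $a/b$ is eventually bounded away from zero and infinity. The indicator function is $I(\cdot)$. Positive constants $c,C$ may change between lines.

**Definition 1.** $\bar G$ is *unambiguous* if every feature has finite positive variance in both classes, and $\bar G$ consists of the features with $(\mu_0,\sigma_0)\ne(\mu_1,\sigma_1)$. Put $\bar B=F\setminus\bar G$.

**Definition 2.** The sample is *admissible* if the labels are fixed, $n_0,n_1\to\infty$, and the points are independent and identically distributed within each class, with the classes independent. It is *balanced* if also $n_0\asymp n_1$.

**Definition 3.** The prior is *semi-proper with exponents* $q_f>0$ if $L^f\asymp N^{1-q_f}$ for every $f$.

These adapt the definitions of Foroughi pour and Dalton (2019), where positive variances are implicit. Random labels are handled by conditioning. A fixed prior has $q_f=1$. For balanced samples, their condition $L^f\sim cn^p$ gives $q_f=1-p$.

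Let $Z_y^f$ be feature $f$ in class $y$, standardized to mean zero and variance one. For any standardized $Z$, put
$$W=Z^2-1,\qquad Y=(Z,W/\sqrt2),\qquad K(t)=E[Z^4I(Z^4\le t)].$$
A bar, as in $\bar Y_y(m)$, denotes an average over the first $m$ points of class $y$. For a bad feature, put
$$\Delta_n=\bar Y_0(n_0)-\bar Y_1(n_1),\qquad D_n=\bar W_0(n_0)-\bar W_1(n_1),\qquad \delta_n=|\bar Y_0(n_0)|+|\bar Y_1(n_1)|.$$

The proofs divide time into *epochs* $\mathcal I_k=\{n:e^k\le N_n<e^{k+1}\}$, with scale $w_k=\sqrt{ke^{-k}}$. Unless stated otherwise, $k$ is the epoch of $n$. A set $\mathcal T$ of integers $k\ge2$ is *thin* if $\sum_{k\in\mathcal T}(\log k)^{-4}<\infty$. For such a set, $\sum_{k\in\mathcal T}k^{-c}<\infty$ for every $c>0$.

### 3.1 Convergence of $p(G|S_n)$ for a Fixed Feature Set

**Definition 4.** $Z$ has *moderate tails* if
$$E\big[Z^4/\operatorname{Log}|Z|\big]<\infty\tag{3.1}$$
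and
$$K(t)=O(\log t/\log\log t).\tag{3.2}$$

Let $\rho(t)$ be the value of $n_0/n$ at the last $n$ with $N_n\le t$. For a bad feature $b$, define
$$V_b(t)=(1-\rho(t))K_0^b(t)+\rho(t)K_1^b(t),\qquad J_b(q)=\int^\infty\sqrt{\log\log t}\;\,t^{-1-2q/V_b(t)}\,dt,\tag{3.3}$$
and let $q_b^*=\inf\{q>0:J_b(q)<\infty\}$. Only convergence at infinity matters.

Finite fourth moments make $V_b$ bounded, so that $q_b^*=0$. Part (a) below therefore contains the 2019 theorem and extends it to every admissible sample. Part (c) is the characterization. If $b$ has the same law in both classes, then $V_b=K_0^b$, and the criterion does not depend on the labels at all. No part of the theorem restricts the dependence between features.

**Theorem 1.** *Suppose that (i) $\bar G$ is unambiguous, (ii) the sample is admissible, (iii) $p(\bar G)>0$, and (iv) the prior is semi-proper with exponents $q_f$.*

*(a) Let $b\in\bar B$ have moderate tails in both classes. If $J_b(q_b)<\infty$, then $h_n(b)\to0$ a.s. Otherwise $\limsup h_n(b)=\infty$ a.s. In either case,*
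$$\limsup_{n\to\infty}\frac{\log h_n(b)}{\log N}=q_b^*-q_b\quad\text{a.s.}\tag{3.4}$$
*If every bad feature has moderate tails and $J_b(q_b)<\infty$, then $p(\bar G|S_n)\to1$ a.s.*

*(b) Let $b\in\bar B$ fail to have moderate tails in some class. If the sample is balanced, or $b$ has the same law in both classes, then the upper limit in (3.4) is infinite a.s.*

*(c) Suppose that the sample is balanced, or that every bad feature has the same law in both classes. Suppose also that $p(\bar G\cup\{b\})>0$ for all $b\in\bar B$. Then $p(\bar G|S_n)\to1$ a.s. if and only if*
$$E\big[(Z_y^b)^4/\operatorname{Log}|Z_y^b|\big]<\infty\quad\text{and}\quad J_b(q_b)<\infty\qquad\text{for all }b\in\bar B,\ y=0,1.\tag{3.5}$$
*If (3.5) fails, then $\liminf p(\bar G|S_n)=0$ a.s.*

*Proof.* By the strong law and Lemma S1, almost surely
$$\log h_n(f)=\Lambda_n(f)-q_f\log N+O(1),\tag{3.6}$$
and $\Lambda_n(g)\ge cN$ eventually for every $g\in\bar G$. Thus $h_n(g)\to\infty$. By (2.1),
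$$\frac{p(G|S_n)}{p(\bar G|S_n)}=\frac{p(G)}{p(\bar G)}\prod_{b\in G\setminus\bar G}h_n(b)\prod_{g\in\bar G\setminus G}h_n(g)^{-1}.\tag{3.7}$$
So the last claim in (a) follows from the first.

Pair the $i$th point of class 0 with the $i$th point of class 1. These pairs are i.i.d., and a finite permutation of them changes only finitely many $\Lambda_n$. By the Hewitt–Savage law, every event below concerning the limiting behavior of $\Lambda_n$ has probability zero or one.

We first prove (a). Fix any $q>0$ and put $u_n=\sqrt{4q\log N/N}\asymp w_k$. Since $E|W_y|^{3/2}<\infty$, the Marcinkiewicz–Zygmund law gives $\delta_n=O(N^{-1/3})$ a.s. The law of the iterated logarithm gives $N\bar Z_y(n_y)^2=O(\log\log N)$ a.s. Hence Lemma S1(c) yields
$$\frac{\Lambda_n}{q\log N}=\Big(1+o\Big(\frac1{\log k}\Big)\Big)\frac{D_n^2}{u_n^2}+o\Big(\frac1{\log k}\Big)\quad\text{a.s.}\tag{3.8}$$

Apply Lemma S2(a) independently to the two classes. This produces independent standard normal sequences $\zeta_0,\zeta_1$ and a thin random set $\mathcal T$ independent of both. Define
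$$H_n=\sqrt{K_0(e^k)}\,\bar\zeta_0(n_0)-\sqrt{K_1(e^k)}\,\bar\zeta_1(n_1),\qquad n\in\mathcal I_k.\tag{3.9}$$
Almost surely $D_n-H_n=o(u_n)$. Moreover, for a deterministic $A_0$,
$$|D_n-H_n|\le A_0u_n/\log k\qquad\text{for all large }k\notin\mathcal T.$$
Conditioning on $\mathcal T$ and using Lemma S3(a), we see that $H_n$, and hence $D_n$, is $o(u_n)$ along the epochs in $\mathcal T$.

Now use Lemma S3(b) and (c) with $A=A_0+1$. If $J_b(q)<\infty$, then $|D_n|\le u_n(1-1/\log k)$ eventually, and (3.8) gives $\Lambda_n-q\log N\to-\infty$ a.s. If $J_b(q)=\infty$, then with positive probability $H_n>u_n(1+A/\log k)$ infinitely often. Only finitely many of these times lie in epochs of $\mathcal T$, so $D_n>u_n(1+1/\log k)$ infinitely often on that event. By (3.8) and the zero–one law, $\limsup(\Lambda_n-q\log N)=\infty$ a.s.

Taking $q=q_b$ proves the dichotomy. The function $J_b$ is nonincreasing, it is finite for large $q$ by (3.2), and $\Lambda_n\ge0$. Varying $q$ therefore gives $\limsup\Lambda_n/\log N=q_b^*$, which is (3.4).

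Next we prove (b). If the conclusion fails, then $\Lambda_n=O(\log N)$ a.s. Since $\delta_n\to0$, Lemma S1(c) gives $D_n=O(\sqrt{\log N/N})$ a.s. The same holds when the sample of class $y$ is replaced by an independent copy, marked by a prime. Subtracting cancels the other class:
$$\bar W_y(n_y)-\bar W_y'(n_y)=O\big(\sqrt{\log N/N}\big)\quad\text{a.s.},\qquad y=0,1.\tag{3.10}$$
We claim that
$$\bar W_y(m)-\bar W_y'(m)=O\big(\sqrt{\log m/m}\big)\quad\text{a.s.}\tag{3.11}$$

For a balanced sample this holds because $n_y\asymp N$ and $n_y$ passes through every integer. Suppose instead that the class laws agree. Let $\mathcal M_y$ be the set of values of $n_y$ at times when $n_y\le n_{1-y}$. Then (3.11) holds for class $y$ along $\mathcal M_y$. The two symmetrized processes have the same law, so it holds for each along $\mathcal M_0\cup\mathcal M_1$. This set contains every positive integer, which proves the claim.

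By result (R2) of Section S1, $X=Z^2-Z'^2$ satisfies $E[X^2/\operatorname{Log}|X|]<\infty$ and $E[X^2I(|X|\le t)]=O(\log t/\log\log t)$. We have $P(Z'^2\le2)\ge1/2$, and $Z^2/2\le X\le Z^2$ whenever $Z'^2\le2$ and $Z^2\ge4$. Independence now gives (3.1) and (3.2) in both classes, a contradiction.

Finally we prove (c). Under its hypotheses, $V_b\ge cK_y^b$ eventually. If $J_b(q)<\infty$, the part of the integral over $[t,t^2]$ tends to zero. Since $K_y^b$ is nondecreasing, this gives
$$\log t\cdot\exp\{-4q\log t/(cK_y^b(t))\}\le1$$
for large $t$, which implies (3.2). Thus (3.5) suffices, by (a). If (3.5) fails, then (a) or (b) gives $\limsup h_n(b)=\infty$ for some $b$. Take $G=\bar G\cup\{b\}$ in (3.7). ∎

When $b$ has the same law in both classes,
$$q_b^*=\tfrac12\limsup_{t\to\infty}K(t)\log\log t/\log t .$$
Indeed, above this value the integrand in (3.3) is eventually at most $t^{-1}(\log t)^{-1-\varepsilon}$. Below it, monotonicity of $K$ makes the integrals over $[t,t^{1+\varepsilon}]$ unbounded for small $\varepsilon$.

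If one class is polynomially smaller than the other, the larger class needs fewer moments. The required order decreases from four toward two as the imbalance grows.

**Theorem 2.** *Assume (i)–(iv) of Theorem 1, and $p(\bar G\cup\{b\})>0$ for all $b\in\bar B$. Let $n_0\asymp n^\beta$ with $0<\beta<1$. Then $p(\bar G|S_n)\to1$ a.s. if and only if, for every $b\in\bar B$, $Z_0^b$ satisfies (3.1),*
$$\int^\infty\sqrt{\log\log t}\;\,t^{-1-2q_b/K_0^b(t)}\,dt<\infty,\tag{3.12}$$
*and*
$$E\Big[\big((Z_1^b)^4/\operatorname{Log}|Z_1^b|\big)^{1/(2-\beta)}\Big]<\infty.\tag{3.13}$$

*Proof.* Here $N\asymp n_0\asymp n_1^\beta$. Consistency implies $h_n(b)\to0$, and hence (3.10). For class 0 this gives moderate tails, as before. For class 1, differences of consecutive sums give
$$W_{1,m}-W_{1,m}'=O\big(m^{1-\beta/2}\sqrt{\log m}\big)\quad\text{a.s.}$$
By the second Borel–Cantelli lemma, $\sum_mP(|W_1-W_1'|>Cm^{1-\beta/2}\sqrt{\log m})<\infty$ for some $C$. Removing the symmetrization as above gives (3.13). In the other direction, (3.1) and (3.12) imply moderate tails in class 0, as in the proof of Theorem 1(c).

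We may therefore assume moderate tails in class 0 and (3.13) in class 1. Then $E|W_1|^r<\infty$ for some $r>1$, so $\delta_n=O(N^{-c})$ and (3.8) remains valid. Repeat the proof of Theorem 1(a), using Lemma S2(b) for class 1 and putting $K_1\equiv0$ in (3.3) and (3.9). It shows that $h_n(b)\to0$ a.s. exactly when the integral with $V_b=(1-\rho)K_0^b$ converges. Since $\rho(t)\log t\to0$ and $K_0^b$ is eventually bounded below, its integrand is asymptotic to that of (3.12). ∎

### 3.2 Convergence of $p(G|S_n)$ for a Growing Feature Set

Now let the features examined at stage $n$ form an increasing sequence of finite sets $F_n$. Every sample point has a value for each feature in $\bigcup_nF_n$. Let $\bar G_n$ and $\bar B_n$ be the good and bad features in $F_n$.

The prior declares features good independently, with probabilities $\pi_n(f)$. The posterior does the same, with odds
$$o_n(f)=\frac{\pi_n(f)}{1-\pi_n(f)}\,h_n(f).$$

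Two quantities determine the threshold. The first is the moment
$$E\Big[\big(Z^4/\operatorname{Log}|Z|\big)^{1+\gamma}\Big].\tag{3.14}$$
The second is the largest eigenvalue of the covariance matrix of $Y$:
$$\lambda(Z)=\frac{EZ^4+1}{4}+\sqrt{\frac{(EZ^4-3)^2}{16}+\frac{(EZ^3)^2}{2}}\ \ge1 .$$
Suppose that all standardized features have the law of $Z$, and that there are $\asymp N^\gamma$ independent bad features. The next theorem then says that strong consistency holds *if and only if* (3.14) is finite and $q>\gamma\lambda(Z)$.

**Theorem 3.** *Let $\gamma,q>0$, and suppose that:*

*(i) the sample is admissible, each $\bar G_n$ is unambiguous, and $|F_n|=O(N^\gamma)$;*

*(ii) the means, variances, reciprocal variances and hyperparameters are uniformly bounded;*

*(iii) $\sqrt{N/\log N}\,\min_{g\in\bar G_n}\big(|\mu_0^g-\mu_1^g|+|\sigma_0^g-\sigma_1^g|\big)\to\infty$;*

*(iv) $L^f\pi_n(f)/(1-\pi_n(f))\asymp N^{1-q}$, uniformly in $f$.*

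*(a) Suppose that all $|Z_y^f|$ are stochastically dominated by one variable $|Z|$ for which (3.14) is finite. Suppose that $\lambda(Z_y^b)\le\lambda$ for all bad $b$ and both $y$, where $\lambda\ge1$. If $q>\gamma\lambda$, then, under any dependence between features,*
$$1-p(\bar G_n|S_n)\le N^{\gamma\lambda-q+o(1)}\quad\text{a.s.}$$

*(b) Suppose that $|\bar B_n|\asymp N^\gamma$, that the bad features are mutually independent in each class, and that every $Z_y^b$ has the law of $Z$. If (3.14) is infinite, or if it is finite and $q\le\gamma\lambda(Z)$, then $\liminf p(\bar G_n|S_n)=0$ a.s. In the remaining case, $1-p(\bar G_n|S_n)\ge N^{\gamma\lambda(Z)-q}$ infinitely often a.s., so the exponent in (a) is exact.*

*Proof.* We first prove (a). By Lemma S4(a) and the Borel–Cantelli lemma,
$$\max_{f\in F_n}\max_y|\bar Y_y^f(n_y)|=O(w_k)\quad\text{a.s.}\tag{3.15}$$
Thus Lemma S1 applies uniformly, and $\log o_n(f)=\Lambda_n(f)-q\log N+O(1)$. By (iii), (3.15) and Lemma S1(b), $\min_{g\in\bar G_n}\Lambda_n(g)/\log N\to\infty$. Hence $\sum_{g\in\bar G_n}1/o_n(g)$ decays faster than every power of $N$.

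For a bad feature put $\Xi_k^b=\max_{n\in\mathcal I_k}N|\Delta_n^b|^2/2$. Fix $\lambda'>\lambda$ and $a>\gamma\lambda'$. Choose an integer $M$ with $\varepsilon=a/M<a/\lambda'-\gamma$. Then
$$\min\big(1,e^{\Xi_k^b-ak}\big)\le\sum_{j=0}^{M-1}e^{((j+1)\varepsilon-a)k}\,I(\Xi_k^b\ge j\varepsilon k).$$
Since $\lambda'\ge1$, we have $s-a-s/\lambda'\le-a/\lambda'$ for $s\le a$. Lemma S4(b) therefore gives, uniformly in $b$,
$$E\min\big(1,e^{\Xi_k^b-ak}\big)\le Ce^{(\varepsilon-a/\lambda')k}+\epsilon_k,\qquad\text{where }\sum_ke^{\gamma k}\epsilon_k<\infty.$$

At most $Ce^{\gamma k}$ bad features are examined during epoch $k$. The sum of these expectations over those features and over $k$ is finite. Almost surely, then, $\sum_be^{\Xi_k^b}\le e^{ak}$ for large $k$. In particular $\Xi_k^b\le ak$, so (3.15) and Lemma S1(c) give $\Lambda_n(b)\le\Xi_k^b+o(1)$ uniformly. Consequently,
$$1-p(\bar G_n|S_n)\le\sum_{b\in\bar B_n}o_n(b)+\sum_{g\in\bar G_n}\frac1{o_n(g)}=O(N^{a-q}).$$
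As $a$ can be arbitrarily close to $\gamma\lambda$, this proves (a).

For (b), note that $p(\bar G_n|S_n)\le1/(1+o_n(b))$ for every $b\in\bar B_n$. Let $n(k)$ be the first index of epoch $k$. For a large fixed $d$, the set $\mathcal B_k=\bar B_{n(k)}\setminus\bar B_{n(k-d)}$ has at least $ce^{\gamma k}$ elements. These sets are disjoint within each residue class of $k$ modulo $d$. The second Borel–Cantelli lemma therefore gives the following.

$(*)$ If $\mathcal E_k^b$ depends only on feature $b$, $P(\mathcal E_k^b)\ge p_k$, and $\sum_ke^{\gamma k}p_k=\infty$, then almost surely infinitely many $\mathcal E_k^b$ with $b\in\mathcal B_k$ occur.

Suppose that (3.14) is finite, and write $\lambda=\lambda(Z)$. Apply $(*)$ to the event in Lemma S4(c) at $n=n(k)$, with $p_k=ce^{-\gamma k}/k$. The bound (3.15) holds for the bad features. By Lemma S1, infinitely often some $b\in\bar B_n$ has
$$o_n(b)\ge cN^{\gamma\lambda-q}(\log N)^{\lambda/2}.$$
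This proves both claims for finite (3.14), including the critical case $q=\gamma\lambda$.

Suppose now that (3.14) is infinite. If $Z$ does not have moderate tails, apply Theorem 1(b) to one bad feature. Otherwise, Lemma S2(a) and $K(e^k)=o(k)$ show that $\bar Y(m)\sqrt{m/\log m}\to0$ in probability. Put $t_k=Ae^kw_k$, with $A$ large. By (3.1), $e^kP(W>t_k)\to0$.

At time $n(k)$ the smaller class has $m\in[e^k,3e^k]$ points. For each $i\le m$, consider the event that:

- its $i$th point has $t_k<W\le t_{k+1}$;
- its other points have $W\le t_k$, and their $Y$ values have a sum of norm at most $mw_k$;
- the average of $Y$ in the other class has norm at most $w_k$.

These $m$ events are disjoint. For large $k$, each has probability at least $\frac12P(t_k<W\le t_{k+1})$. On their union $\mathcal E_k^b$, we have $\delta_n=O(w_k)$ and $|\Delta_n|\ge(A/5-2)w_k$. For large $A$, Lemma S1 then gives $\Lambda_n(b)\ge2q\log N$, and so $o_n(b)\ge cN^q$.

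On $\{t_k<W\le t_{k+1}\}$ we have $Z^4/\operatorname{Log}|Z|\asymp e^k$. Since (3.14) is infinite,
$$\sum_ke^{(1+\gamma)k}P(t_k<W\le t_{k+1})=\infty,$$
and $(*)$ completes the proof. ∎

### 3.3 Convergence Under Gaussian Block Models

In the model of Foroughi pour and Dalton (2020), a partition $P$ divides a fixed set $F$ into independent Gaussian blocks, each marked good or bad. A good block has a mean vector and covariance matrix in each class, and a bad block has one such pair for both. Each pair has a fixed, possibly improper, normal-inverse-Wishart prior.

The target partition $\bar P$ is defined as follows. Join two features if they are correlated in either class, and take the connected components as blocks. Mark a block bad if its mean vector and covariance matrix agree between the classes.

**Theorem 4.** *Suppose that (i) both class covariance matrices are nonsingular, (ii) every $Z_y^f$ satisfies (3.1) and $K_y^f(t)=o(\log t/\log\log t)$, (iii) the sample is admissible with $N/\log n\to\infty$, and (iv) $\bar P$ has positive prior probability. Then the posterior probability of $\bar P$ tends to one a.s.*

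*Proof.* By (ii),
$$E\min(Z^4,t)\le K(t)+\sum_{j\ge0}2^{-j}K(2^{j+1}t)=o(\log t/\log\log t).$$
Since $(Z^fZ^{f'})^2\le(Z^f)^4+(Z^{f'})^4$, result (R2) applies to all centered products. All first and second sample moments in class $y$ thus have errors $o(\sqrt{\log n_y/n_y})$ a.s.

Up to a constant, the marginal likelihood of $m$ points in a block of size $a$ is
$$\pi^{-am/2}(\nu^*)^{-a/2}(\det S^*)^{-\kappa^*/2}\prod_{j=0}^{a-1}\Gamma\big((\kappa^*-j)/2\big).$$
Here $\nu^*,\kappa^*=m+O(1)$ and $S^*=m\hat\Sigma+O(1)$, with $\hat\Sigma$ the sample covariance matrix. By Stirling's formula, its logarithm is the maximized log likelihood minus $\frac14a(a+3)\log m$, up to $O(1)$, as in Schwarz (1978). The log marginal likelihood of $P$ is therefore
$$\ell(P)-\tfrac12d(P)\log n-\tfrac12d_G(P)\log N+O(1).\tag{3.16}$$
Here $\ell(P)$ is the maximized log likelihood, $d(P)$ is the sum of $a(a+3)/2$ over all blocks, and $d_G(P)$ is the same sum over good blocks.

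Let $Q_y$ and $\hat Q_y$ be the Gaussian laws with the true and the sample moments of class $y$. Let $\ell_*$ be the unrestricted maximum of the Gaussian log likelihood. Then $\ell_*-\ell(P)$ is the minimum of $\sum_yn_y\mathrm{KL}(\hat Q_y\|Q_y')$ over the pairs $(Q_0',Q_1')$ allowed by $P$.

If $P$ allows $(Q_0,Q_1)$, as $\bar P$ does, this minimum is $o(\log n)$. Otherwise it is eventually at least $cN$. Indeed, divergences tending to zero would force the parameters of $Q_y'$ to converge to those of $Q_y$, and the linear constraints of $P$ would pass to the limit. By (iii) and (3.16), partitions that do not allow $(Q_0,Q_1)$ are negligible.

Let $P\ne\bar P$ allow $(Q_0,Q_1)$. Its blocks are unions of blocks of $\bar P$, and its bad blocks contain only bad ones. Since $a(a+3)/2$ is strictly superadditive, $d_G(P)\ge d_G(\bar P)$. If any blocks are merged, also $d(P)>d(\bar P)$, and (3.16) shows that $P$ is negligible.

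Otherwise $P$ only marks some bad blocks good, so $d(P)=d(\bar P)$ and $d_G(P)>d_G(\bar P)$. Apply the identity (S1) to $\psi(\mu,M)=-\frac12\log\det(M-\mu\mu^T)$ on each such block. It bounds $\ell(P)-\ell(\bar P)$ by $CN$ times the squared differences of sample moments between the classes, which is $o(\log N)$. Again $P$ is negligible. ∎

## 4 Examples

In these examples, bad features have the same law in both classes and every feature set has positive prior probability.

*Tails near the fourth moment.* Fix $F$, and let $P(|Z|>x)\asymp x^{-4}(\log\log x)^{-\theta}$. The fourth moment is infinite for every $\theta$. Condition (3.1) holds exactly when $\theta>1$, and then $K(t)=o(\log t/\log\log t)$. For every admissible sample and every semi-proper prior, OBF is therefore strongly consistent exactly when $\theta>1$. In particular, it fails for Student's $t$ with four degrees of freedom.

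*The critical case.* Fix $a>1$ and put $s_j=\exp(j^a)$. Let $Z$ be symmetric, and for large $j$ give $Z^4$ an atom at $e^{s_j}$, so that
$$K(t)=2s_j/\log s_j+O(1)\qquad\text{for }s_j\le\log t<s_{j+1}.$$
Place the remaining mass at one value of $|Z|$, chosen to make the variance one. Then (3.1) holds because $\sum j^{-a}<\infty$. The $j$th interval contributes $\asymp s_j^{1-q}j^{-a/2}$ to $J_b(q)$, so $q_b^*=1$ for every $a$. A fixed prior has $q=1$, and it is strongly consistent exactly when $a>2$. The rate exponent alone thus cannot decide consistency.

*Many features.* Take $\asymp N^\gamma$ independent bad features and a fixed prior in Theorem 3, with all standardized features distributed as $Z$.

| Law of $Z$ | $\lambda(Z)$ | Strongly consistent exactly when |
|---|---|---|
| Gaussian | $1$ | $\gamma<1$ |
| Laplace | $5/2$ | $\gamma<2/5$ |
| Exponential | $(5+\sqrt{17})/2$ | $\gamma<2/(5+\sqrt{17})$ |
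| Student's $t_r$, $r>4$ | $(r-1)/(r-4)$ | $\gamma<(r-4)/(r-1)$ and $\gamma\le(r-4)/4$ |

The multiplicity correction $\pi_n(f)\asymp1/|F_n|$ gives $q=1+\gamma$. It yields consistency for every $\gamma$ with Gaussian data, but only for $\gamma<2/3$ with Laplace data.

## 5 Conclusion

For a fixed feature set, OBF needs no balance between the classes, and the fourth moment assumption can be weakened by a precisely determined amount. For a growing feature set, departures from Gaussianity change the threshold, and the prior must be scaled to the skewness and kurtosis.

Some cases are not characterized here. For unbalanced samples outside Theorem 2, we have no necessary and sufficient condition when a bad feature has different class laws and lacks moderate tails. Theorem 4 gives only sufficient conditions, and we have not optimized the separation condition (iii) of Theorem 3.

# Supplementary Material

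## S1 Proof of Lemmas

Besides textbook results, we use the following.

**(R1)** (Sakhanenko, 1985; see also Shao, 1995.) Let $r>2$, and let $\xi_1,\dots,\xi_m$ be independent and centered. On an extended space there are independent centered normal variables $\eta_i$, with the same variances, such that
$$E\max_{j\le m}\Big|\sum_{i\le j}(\xi_i-\eta_i)\Big|^r\le C_r\sum_iE|\xi_i|^r.$$

**(R2)** (Einmahl and Li, 2005, Theorem 1 and Corollary 2.) For i.i.d. centered $X_i$, we have $\sum_{i\le m}X_i=O(\sqrt{m\log m})$ a.s. if and only if $E[X^2/\operatorname{Log}|X|]<\infty$ and $E[X^2I(|X|\le t)]=O(\log t/\log\log t)$. The same holds with $o$ in place of both $O$'s.

**(R3)** (Kochen and Stone, 1964.) If $\sum_iP(\mathcal E_i)=\infty$, then
$$P(\mathcal E_i\text{ infinitely often})\ge\limsup_m\frac{\big(\sum_{i\le m}P(\mathcal E_i)\big)^2}{\sum_{i,j\le m}P(\mathcal E_i\cap\mathcal E_j)}.$$

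We write $\bar\Phi$ for the standard normal upper tail.

**Lemma S1.** *Suppose that the hyperparameters, $\hat\mu_y$, $\hat\sigma_y$ and $1/\hat\sigma_y$ are bounded. For large $N$, with constants depending only on the bounds:*

*(a) $\log h_n(f)=\Lambda_n(f)+\log(L^f/N)+O(1)$;*

*(b) $\Lambda_n(f)\ge cN\big(|\hat\mu_0-\hat\mu_1|+|\hat\sigma_0-\hat\sigma_1|\big)^2$;*

*(c) for a bad feature and small $\delta_n$, $\Lambda_n=\frac12N|\Delta_n|^2(1+O(\delta_n))$.*

*Proof.* We have $s_y^*/\kappa_y^*=\hat\sigma_y+O(1/n_y)$. Stirling's formula gives
$$\log\frac{\Gamma(\kappa_y^*/2)}{(\nu_y^*)^{1/2}(s_y^*/2)^{\kappa_y^*/2}}=-\frac{n_y}2\log\hat\sigma_y-\frac{n_y}2-\log n_y+O(1),$$
and likewise for the pooled sample. Substituting in (2.2) proves (a).

Let $\psi(u,v)=-\frac12\log(v-u^2)$ on the convex set $\{v>u^2\}$. Put $x_y=(\hat\mu_y,\hat\mu_y^2+\hat\sigma_y)$ and $\rho=n_0/n$. By the error formula for linear interpolation,
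$$\Lambda_n=n\big[\rho\psi(x_0)+(1-\rho)\psi(x_1)-\psi(\rho x_0+(1-\rho)x_1)\big]=\frac N2(x_0-x_1)^T\nabla^2\psi(x)(x_0-x_1)\tag{S1}$$
for some $x$ between $x_0$ and $x_1$. The Hessian has quadratic form
$$\frac{z_1^2}{v-u^2}+\frac{(z_2-2uz_1)^2}{2(v-u^2)^2}.$$
It is positive definite, so (b) follows by compactness. For (c), standardize the feature, which leaves $\Lambda_n$ unchanged, and use $\nabla^2\psi(0,1)=\operatorname{diag}(1,1/2)$. ∎

**Lemma S2.** *(a) Let $Z$ have moderate tails. On an extended space there are i.i.d. standard normal $\zeta_i$, and an a.s. thin random set $\mathcal T$ independent of them, such that*
$$R_k=w_k^{-1}\sup_{m\ge e^k}\big|\bar W(m)-\sqrt{K(e^k)}\,\bar\zeta(m)\big|$$
*almost surely tends to zero and is at most $3/\log k$ for all large $k\notin\mathcal T$.*

*(b) Let $Z$ satisfy (3.13), and fix $c>0$. The same two conclusions hold for $R_k=w_k^{-1}\sup_{m\ge ce^{k/\beta}}|\bar W(m)|$, with a thin set determined by the $W_i$.*

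*Proof.* For independent centered $\xi_i$, define
$$M_k(\xi)=w_k^{-1}\sup_{m\ge e^k}\Big|\frac1m\sum_{i\le m}\xi_i\Big|,\qquad a_{ki}=\frac1{w_k\max(i,e^k)}=\frac{e^{-|k-\log i|/2}}{\sqrt{ki}}.$$
Summation by parts gives
$$M_k(\xi)\le2\sup_j\Big|\sum_{i\le j}a_{ki}\xi_i\Big|.\tag{S2}$$
With $\ell_i=i\operatorname{Log}i$, geometric summation gives, for $r=1,4$,
$$\sum_{k\ge2}a_{ki}^r\le C\ell_i^{-r/2},\qquad\sum_{k\ge2}\frac{a_{ki}^2}{\log k}\le\frac{C}{\ell_i\operatorname{Log}\operatorname{Log}i}.\tag{S3}$$

Put $U_i=Z_i^2$ and $T_i=Z_i^4$, so that $E[T/\operatorname{Log}T]<\infty$. Define
$$U_i^{(1)}=U_iI(i<T_i\le\ell_i),\qquad U_i^{(2)}=U_iI(T_i>\ell_i).$$
Let $U_i'=U_i$ if $T_i\le i$. Otherwise let $U_i'$ be a fresh draw from the law of $U$ given $T\le i$. That event has positive probability because $EU=1$. The sequence $(U_i')$ is independent of $(U_i^{(1)},U_i^{(2)})$, and
$$U_i=U_i'-U_i'I(T_i>i)+U_i^{(1)}+U_i^{(2)}.$$
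We center each of the four terms and treat them in turn.

*Large values.* Let $M_k^{(j)}$ be $M_k$ of the centered sequence $U^{(j)}$. By (S3),
$$\sum_kEM_k^{(2)}\le CE\Big[\sqrt T\sum_{i:\ell_i<T}\ell_i^{-1/2}\Big]\le CE[T/\operatorname{Log}T]<\infty.$$

*Intermediate values.* Put $\alpha_k=\sum_ia_{ki}^2E(U_i^{(1)})^2$. Since $E(U_i^{(1)})^2\le K(\ell_i)$, (3.2) gives $\alpha_k\le C/\log k$. The condition $i<T\le\ell_i$ forces $T/\operatorname{Log}T\le i<T$, and the sum of $1/i$ over this range is $O(\operatorname{Log}\operatorname{Log}T)$. Hence (S3) gives
$$\sum_k\frac{\alpha_k}{\log k}\le CE[T/\operatorname{Log}T]<\infty,\qquad\text{and so}\quad\sum_k\alpha_k^2<\infty.$$
Similarly,
$$\sum_k\sum_ia_{ki}^4E(U_i^{(1)})^4\le CE\Big[T^2\sum_{i:\ell_i\ge T}\ell_i^{-2}\Big]\le CE[T/\operatorname{Log}T].$$
By (S2) and Doob's inequalities, $\sum_kE(M_k^{(1)})^2/\log k$ and $\sum_kE(M_k^{(1)})^4$ are finite. Thus $M_k^*=M_k^{(1)}+M_k^{(2)}$ almost surely tends to zero and satisfies $\sum_k(M_k^*)^2/\log k<\infty$. In particular, $\mathcal T_1=\{k:M_k^*>1/\log k\}$ is thin.

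*Replaced values.* The variance of $U_i'I(T_i>i)$ is at most $CK(i)P(U>\sqrt i)\le Ci^{-1/2}\operatorname{Log}i$. By Kolmogorov's criterion, the centered partial sums are $o(\sqrt m)$ a.s.

*Small values.* We have $E|U_i'-EU_i'|^9\le Ci^{7/2}\operatorname{Log}i$. Apply (R1) with $r=9$, independently on each range $2^j\le i<2^{j+1}$, using only $(U_i')$ and fresh randomness. The maximal error on that range exceeds $2^{j/2}j^{1/3}$ with probability $O(j^{-2})$. We obtain i.i.d. standard normal $\zeta_i$, independent of $\mathcal T_1$, with
$$\sum_{i\le m}(U_i'-EU_i')=\sum_{i\le m}\sqrt{\operatorname{Var}U_i'}\,\zeta_i+O\big(\sqrt m(\log m)^{1/3}\big)\quad\text{a.s.}$$
Now $\operatorname{Var}U_i'=K(i)/P(T\le i)-(EU_i')^2=K(i)+O(1)$. Replacing it by $K(i)$ adds a Gaussian sum whose terms have bounded variances, and this sum is $O(\sqrt{m\log\log m})$ a.s. These errors and the replaced values contribute $O(k^{-1/6})$ to $R_k$.

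*Freezing the variance.* Let $M_k^\circ$ be $M_k$ of the sequence $(\sqrt{K(i)}-\sqrt{K(e^k)})\zeta_i$. The total variance in (S2) is at most
$$\theta_k=\sum_ia_{ki}^2|K(i)-K(e^k)|\le\frac2kE\big[Te^{-|k-\log T|}\big].$$
Therefore $\sum_k\theta_k\le CE[T/\operatorname{Log}T]<\infty$. It follows that $M_k^\circ\to0$ a.s., and that the deterministic set $\mathcal T_2=\{k:\theta_k>(\log k)^{-4}\}$ is thin. Outside $\mathcal T_2$,
$$P(M_k^\circ>1/\log k)\le2e^{-(\log k)^2/8},$$
which is summable. Taking $\mathcal T=\mathcal T_1\cup\mathcal T_2$ proves (a).

For (b), put $m_k=\lceil ce^{k/\beta}\rceil$ and $t_k=m_kw_k$. Split $W$ at $|W|=t_k$ and center both parts. Their averages are reverse martingales. The $L^2$ and weak $L^1$ maximal inequalities give, for $0<x\le1$,
$$P(R_k>x)\le Cx^{-2}\epsilon_k,\qquad\epsilon_k=m_kE\min(|W|/t_k,\,W^2/t_k^2).$$
The ratio $m_k/t_k$ grows geometrically, $m_k/t_k^2$ decays geometrically, and $m_k\asymp(t_k^2/\log t_k)^{1/(2-\beta)}$. Hence
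$$\sum_k\epsilon_k\le C+CE\big[(W^2/\operatorname{Log}|W|)^{1/(2-\beta)}\big]<\infty.$$
So $R_k\to0$ a.s. Also $\sum_k(\log k)^{-2}P(R_k>1/\log k)<\infty$, so $\{k:R_k>1/\log k\}$ is thin a.s. ∎

**Lemma S3.** *Let $K_0$ and $K_1$ come from variables with moderate tails, where $K_1\equiv0$ is also allowed. For labels with $n_0,n_1\to\infty$, define $V$ and $J(q)$ by (3.3), $H_n$ by (3.9), and $u_n=\sqrt{4q\log N/N}$. Fix $A>0$.*

*(a) Along the epochs of any fixed thin set, $H_n/u_n\to0$ a.s.*

*(b) If $J(q)<\infty$, then almost surely $|H_n|\le u_n(1-A/\log k)$ for all large $n$.*

*(c) If $J(q)=\infty$, then with positive probability $H_n>u_n(1+A/\log k)$ infinitely often.*

*Proof.* Put $v_n=\operatorname{Var}H_n=\sum_yK_y(e^k)/n_y$ and $x_n=u_n/\sqrt{v_n}$. By (3.2), $x_n^2\ge c\log k$. For $n\le n'$ in epochs $k\le k'$, with class sizes $n_y'$ at time $n'$,
$$0\le\operatorname{Cov}(H_n,H_{n'})=\sum_y\frac{\sqrt{K_y(e^k)K_y(e^{k'})}}{n_y'}\le v_{n'}.\tag{S4}$$
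If $k=k'$, the covariance equals $v_{n'}$. Within an epoch, $H_n$ therefore has independent increments in reverse time, and
$$0\le v_n-v_{n'}\le\max_yK_y(e^k)\Big(\frac1{N_n}-\frac1{N_{n'}}\Big)\le\frac{Cw_k^2}{\log k}\log\frac{N_{n'}}{N_n}.\tag{S5}$$
Lévy's inequality gives $P(\max_{\mathcal I_k}|H_n|>\eta w_k)\le4k^{-c\eta^2}$ for every $\eta>0$. This proves (a).

Divide $[k,k+1)$ into $\lceil\log k\rceil$ equal intervals. A *cell* $\mathcal C$ is the set of $n$ with $\log N_n$ in one such interval. It is nonempty for large $k$. Let $x_{\mathcal C}$ be $x_n$ at its first index. Call the cell *active* if $x_{\mathcal C}^2\le8\log k$. We claim that
$$J(q)<\infty\iff\sum_{\mathcal C\text{ active}}\bar\Phi(x_{\mathcal C})<\infty.\tag{S6}$$

Within a cell, $u_n$ varies by a factor $1+O(1/\log k)$. By (S5), $x_n^{-2}$ then varies by $O((\log k)^{-2})$. Put $d_k=k^{-1}\sum_y[K_y(e^{k+1})-K_y(e^k)]$, which is summable by (3.1). If $\log t$ lies in the interval of $\mathcal C$, then $\rho(t)$ is within $e^{-k}$ of $n_0/n$ for some $n\in\mathcal C$. Hence
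$$\frac{V(t)}{4q\log t}=x_{\mathcal C}^{-2}+O\big((\log k)^{-2}+d_k\big).$$

The epochs with $d_k>(\log k)^{-2}$ form a thin set. Each contributes $O(k^{-c})$ to both sides of (S6), so they can be ignored. In any other epoch, an inactive cell contributes $O(k^{-3})$ to $J(q)$. An active cell has $2q\log t/V(t)=x_{\mathcal C}^2/2+O(1)$, and contributes $\asymp e^{-x_{\mathcal C}^2/2}/\sqrt{\log k}\asymp\bar\Phi(x_{\mathcal C})$. This proves (S6).

By Lévy's inequality, the bound in (b) fails somewhere in $\mathcal C$ with probability at most $4\bar\Phi(x_{\mathcal C}(1-C/\log k))$. This is $O(\bar\Phi(x_{\mathcal C}))$ for active cells and $O(k^{-3})$ for the others. The Borel–Cantelli lemma proves (b).

For (c), keep only the active cells in epochs of one parity, chosen so that the sum in (S6) still diverges. For such a cell with first index $n$, let
$$\mathcal E_{\mathcal C}=\Big\{1+\frac A{\log k}<\frac{H_n}{u_n}\le1+\frac{A+1}{\log k}\Big\}.$$
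Since $x_{\mathcal C}^2\asymp\log k$, we have $P(\mathcal E_{\mathcal C})\asymp\bar\Phi(x_{\mathcal C})$.

Let $\mathcal C'$ be a later cell, with first index $n'$ in epoch $k'$. By (S4), $H_n=aH_{n'}+\xi$, where $a\in[0,1]$ and $\xi$ is centered normal and independent of $H_{n'}$. Its variance is at most $v_n$, and equals $v_n-v_{n'}$ if $k=k'$. Thus
$$P(\mathcal E_{\mathcal C}\mid\mathcal E_{\mathcal C'})\le P\Big(\xi>u_n-u_{n'}\Big(1+\frac{A+1}{\log k'}\Big)\Big).\tag{S7}$$
For large $k$ there are three cases.

1. *The epochs agree and the cells are $j$ apart.* For $j$ above a constant, the threshold in (S7) is at least $cjw_k/\log k$. By (S5), $\operatorname{Var}\xi\le Cjw_k^2/(\log k)^2$. So (S7) is at most $Ce^{-cj}$.
2. *$2\le k'-k\le3\log\log k'$.* Then $u_{n'}\le0.7u_n$, and (S7) is at most $\bar\Phi(x_{\mathcal C}/4)\le k^{-c}$. For a given $\mathcal C'$ there are $O((\log k')^2)$ such cells, all with $k\sim k'$. Their total is bounded.
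3. *$k'-k>3\log\log k'$.* Then $u_{n'}/u_n\le Ce^{-(k'-k)/3}\le C/\log k$. So (S7) is at most $\bar\Phi(x_{\mathcal C}(1-C/\log k))\le CP(\mathcal E_{\mathcal C})$.

If $\Sigma$ is a partial sum of the $P(\mathcal E_{\mathcal C})$, the corresponding double sum in (R3) is therefore at most $C(\Sigma+\Sigma^2)$. This proves (c). ∎

**Lemma S4.** *Assume the domination condition and the bound $\lambda(Z_y^b)\le\lambda$ of Theorem 3(a).*

*(a) For some $A$, $\ \sum_ke^{\gamma k}\sup_{f,y}P\big(\sup_{m\ge e^k}|\bar Y_y^f(m)|>Aw_k\big)<\infty$.*

*(b) Let $s>0$, $\lambda'>\lambda$ and $\Xi_k^b=\max_{n\in\mathcal I_k}N|\Delta_n^b|^2/2$. Then $\sup_bP(\Xi_k^b\ge sk)\le Ce^{-sk/\lambda'}+\epsilon_k$, where $\sum_ke^{\gamma k}\epsilon_k<\infty$.*

*(c) If $Z_0^b$ and $Z_1^b$ both have the law of $Z$, then for large $n$,*
$$P\big(N|\Delta_n^b|^2\ge\lambda(Z)(2\gamma\log N+\log\log N)\big)\ge cN^{-\gamma}/\log N.$$

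*Proof.* Since $|Y_y^f|^2=(1+(Z_y^f)^4)/2$, every $|Y_y^f|$ is stochastically dominated by $X=\sqrt{(1+Z^4)/2}$. Also $EX^{2+\gamma}<\infty$. Put $c_k=e^kw_k$. Split $Y$ into three parts at the levels $|Y|=e^{k/2}/k$ and $|Y|=c_k$, and center each part. The averages of each part form a reverse martingale.

Fix $\eta>0$ and $r=6+2\gamma$. The middle part has second moment at most $C(ke^{-k/2})^\gamma$. Apply the Doob and Rosenthal inequalities of order $r$ to it, and the weak $L^1$ maximal inequality to the top part. The probability that either average has norm above $\eta w_k$ for some $m\ge e^k$ is at most
$$\epsilon_k=C(ke^{-k/2})^{\gamma r/2}+Ce^kE\min\big(X/c_k,(X/c_k)^r\big).$$
Since $1<2+2\gamma<r$, geometric summation gives
$$\sum_ke^{(1+\gamma)k}\min\big(X/c_k,(X/c_k)^r\big)\le C(X^2/\operatorname{Log}X)^{1+\gamma}.$$
As also $r>4$, we obtain $\sum_ke^{\gamma k}\epsilon_k<\infty$.

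For the bottom part we use Bernstein's inequality. It also bounds the maximum of the reverse martingale, by Doob's inequality for its exponential. Applied to each coordinate in one class, it gives a bound $Ce^{-cA^2k}$ at level $Aw_k/2$, for large $k$. Taking $A$ large proves (a).

For (b), let $\Delta_n'$ be the contribution of the bottom parts to $\Delta_n$. It is a reverse martingale in $n$. Divide $[k,k+1)$ into finitely many intervals of length at most $\eta$, and choose a finite $\eta$-net of unit vectors. Suppose that $\Xi_k^b\ge sk$ and that none of the exceptional events above occurs. Then there are an interval with first index $n$, an index $n'\ge n$, and a net vector $\mathbf e$ with
$$\langle\mathbf e,\Delta_{n'}'\rangle\ge z:=(1-C_s\eta)\sqrt{2sk/N_n}.$$

At time $n$, the independent summands of $\langle\mathbf e,\Delta_n'\rangle$ have total variance at most $\lambda/N_n$ and are bounded by $2e^{-k/2}/k$. The product of this bound with $z$ is $o(1/N_n)$. The probability is therefore at most
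$$\exp\{-(1-o(1))(1-C_s\eta)^2sk/\lambda\}.$$
Taking $\eta$ small and summing over the intervals and the net proves (b).

For (c), let $\mathbf e$ be a unit eigenvector for $\lambda(Z)$. Then $\sqrt{N/\lambda(Z)}\,\langle\mathbf e,\Delta_n\rangle=\sum_{i\le n}\xi_i$, where the $\xi_i$ are independent and centered, with total variance one and $\sum_iE|\xi_i|^{2+\gamma}\le CN^{-\gamma/2}$. With $\theta=\gamma/(8+4\gamma)$,
$$\sum_iE\big[|\xi_i|^jI(|\xi_i|>N^{-\theta})\big]\le CN^{-\gamma/4},\qquad j=0,1,2.$$

Condition on $\max_i|\xi_i|\le N^{-\theta}$, which has probability tending to one. The summands remain independent. Their sum now has mean $O(N^{-\gamma/4})$ and variance $1+O(N^{-\gamma/4})$. By (R1), it can be coupled to within $1/\log N$ of a normal variable with that mean and variance, except with probability $C_r(\log N)^rN^{-\theta(r-2)}$. For large $r$ this is $o(N^{-\gamma-1})$. With $x^2=2\gamma\log N+\log\log N$, we conclude that
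$$P\Big(\sum_i\xi_i\ge x\Big)\ge c\,\bar\Phi(x)\asymp N^{-\gamma}/\log N.\qquad∎$$
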